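# The Gap-Free Capacity of Dual Encoders: A Sharp Threshold for the Modality Gap on Data with Independent Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

Vision-language models place images and texts in separate regions of their embedding space. Is this modality gap a by-product of training, or does good retrieval require it? We answer this question for image-text pairs made of $n$ i.i.d. finite-valued attributes, when retrieval among $e^{nR}$ pairs must succeed with a margin much larger than $1/n$. Retrieval is possible up to the mutual information $I$ of one attribute. We prove that retrieval without a gap is possible exactly up to $\min\{I,J\}$, where $J$ is an information measure defined by a finite convex program. Below this rate, we construct accurate randomized encoders whose image and text distributions are identical. Above $J$, no model can search a corpus that mixes the two modalities, whatever its dimension or training loss. Moreover, every accurate cross-modal model asymptotically separates at least half of the mass of the two distributions, and all of it if the attribute law has full support. When captions mention a small random fraction $\alpha$ of an image's binary attributes, $I$ has order $\alpha$ while $J$ has order $\alpha^{4/3}\log^{2/3}(1/\alpha)$. This form of information bias therefore forces a gap. The forced gap is a separation of distributions, and needs neither an offset between their centers nor dimension collapse.

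## 1. Introduction

Contrastive vision-language models (Radford et al., 2021) embed images and texts on one sphere and compare them by cosine similarity. The two modalities nevertheless stay apart (Liang et al., 2022). This *modality gap* matters when a corpus contains both, because an irrelevant item of the query's own modality can outrank the correct answer (Li et al., 2025). Many methods try to close the gap, with mixed effects on accuracy.

Yi, Douady and Chen (2026) study its cause and its effect through the *convergent optimal representation* (COR), the minimizer of the contrastive loss with infinitely many samples. They obtain a gap after assuming that the modalities collapse into different subspaces. They conjecture that this collapse comes from *information bias*, the tendency of a caption to describe only part of its image (Schrodi et al., 2025). They also argue that pretraining should not aim to reduce the gap.

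Their analysis, like most others, concerns one loss. It leaves open whether a better loss, a larger dimension or a nonlinear correction could remove the gap at no cost. We settle this for data with $n$ i.i.d. finite-valued attributes and retrieval margins much larger than $1/n$.

We first attach to the data a number $J$, which we call its *crowding rate*. Theorem 1 shows that on a corpus of $e^{nR}$ pairs with $R>J$, **retrieval accuracy is bounded above in terms of the modality gap**. The bound holds for all encoders in all dimensions. If the attribute law has full support, accuracy tending to one forces complete separation, by a distance proportional to the margin.

Next, we show that the threshold is exact. Let $I$ be the mutual information of one attribute. For $R<\min\{I,J\}$, Theorem 2 constructs randomized encoders of dimension $O(n)$ with identical image and text distributions, a constant margin, and accuracy tending to one. Thus **closing the gap changes the retrieval capacity from $I$ to $\min\{I,J\}$**.

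Finally, we consider captions that mention a random fraction $\alpha$ of an image's binary attributes. Theorem 3 gives the exact asymptotics of $J$ and shows that $J/I\to0$ as $\alpha\to0$. Theorem 4 shows that centered, isotropic embeddings reach every rate below $I$. In this model, **information bias forces the modalities apart without any need for dimension collapse**. Earlier work is discussed in Sec. A, and the proofs are in Sec. B.

## 2. Preliminary

Let $P$ be a law on a finite set $\mathcal U\times\mathcal V$, with positive marginals $P_U$ and $P_V$. An image-text pair $(U,V)\in\mathcal U^n\times\mathcal V^n$ has law $P^{\otimes n}$. Logarithms are natural. We write $H$ for entropy, $D$ for relative entropy, and $I(Q)$ for the mutual information of a joint law $Q$. We abbreviate $I=I(P)$.

A **model** consists of a dimension $h$ and two encoders, which map $U$ to $x\in\mathbb S^{h-1}$ and $V$ to $y\in\mathbb S^{h-1}$. An encoder may use a fresh random seed for each input. The seeds can be read as irrelevant details of the inputs. The laws of $x$ and $y$ are $p_x$ and $p_y$. Composing the encoders with fixed post-hoc maps, such as translations, projections or adapters, gives another model after normalization.

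**Downstream Performance** is measured on $N=\lceil e^{nR}\rceil$ independent pairs $(x_i,y_i)$, where $R>0$ is the *rate*. We add a margin to the notion of a well-matched pair of Yi et al. (2026).

**Definition 1** (Accuracy). For $\gamma>0$, the cross-modal and mixed-modality accuracies are

$$\mathrm{Acc}_\gamma=\Pr\Big(x_1\cdot y_1\ge\gamma+\max_{j\ne1}\max\{x_1\cdot y_j,\ x_j\cdot y_1\}\Big),$$

$$\mathrm{Mix}_\gamma=\Pr\Big(x_1\cdot y_1\ge\gamma+\max_{j\ne1}\max\{x_1\cdot y_j,\ x_j\cdot y_1,\ x_1\cdot x_j,\ y_1\cdot y_j\}\Big).$$

The **Modality Gap** is often measured by the angle $\Delta_\theta$ between the two mean vectors. We measure directly how far the modalities lie in separate regions.

**Definition 2** (Separation). Let $A^s$ be the set of points at distance at most $s$ from $A$. The separation at scale $s\ge0$ is

$$\mathrm{Sep}_s=\sup_{A\text{ closed}}\big[p_x(A)-p_y(A^s)\big]\in[0,1].$$

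Thus $\mathrm{Sep}_0$ is the total variation distance. If $\mathrm{Sep}_s$ is close to one, some region contains almost all images, and almost no text comes within distance $s$ of it. A model is **gap-free** if $p_x=p_y$.

## 3. What Forces the Modality Gap

In this section, we define the crowding rate and show that accurate retrieval above it requires a gap.

### 3.1. The Crowding Rate

For a joint law $Q$ and scalar or vector functions $f,g$, write $Q[f,g]=\sum_{a,b}Q(a,b)\,f(a)\cdot g(b)$. A *self-coupling* of a law is a joint law with both marginals equal to it.

**Definition 3** (Crowding Rate). Symmetric self-couplings $Q_1$ of $P_U$ and $Q_2$ of $P_V$ **dominate** $P$ if

$$2P[f,g]\le Q_1[f,f]+Q_2[g,g]\quad\text{for all }f:\mathcal U\to\mathbb R,\ g:\mathcal V\to\mathbb R.\tag{1}$$

The crowding rate of $P$ is

$$J=\min\big\{\max\{I(Q_1),I(Q_2)\}:\ (Q_1,Q_2)\text{ dominate }P\big\}.\tag{2}$$

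Condition (1) says that $\begin{pmatrix}Q_1&P\\P^\top&Q_2\end{pmatrix}$ is positive semidefinite (PSD). The identity couplings satisfy it, and mutual information is convex and continuous when the marginals are fixed. So (2) is a finite convex program whose minimum is attained. Summing over coordinates extends (1) to functions with values in a Hilbert space.

The definition has a simple meaning. Under every embedding, pairs drawn from $Q_1$ and $Q_2$ are on average at least as similar as true pairs. When $R>J$, the corpus contains by chance an image related to the query image as under $Q_1^{\otimes n}$, and likewise for texts. The true partner is then crowded out.

### 3.2. Retrieval Above the Crowding Rate

**Theorem 1.** *Let $R>J$. There is $c=c(P,R)>0$ such that the following hold for every $n$, every model and every $\gamma>0$.*

*(A1) With probability at least $1-10e^{-c\gamma n}$,*

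$$x_1\cdot y_1<\tfrac12\Big(\max_{j\ne1}x_1\cdot x_j+\max_{j\ne1}y_1\cdot y_j\Big)+\gamma.$$

*In particular, $\mathrm{Mix}_\gamma\le10e^{-c\gamma n}$.*

*(A2) $\mathrm{Acc}_\gamma\le2\,\mathrm{Sep}_{\gamma/4}+10e^{-c\gamma n}$.*

*(A3) If $P$ has full support, then for a constant $k=k(P)$,*

$$\mathrm{Acc}_\gamma\le1-(1-\mathrm{Sep}_{\gamma/4})^k+10e^{-c\gamma n}.$$

The proof is in Sec. B.1. The error term vanishes when $\gamma n\to\infty$. For comparison, one attribute contributes order $1/n$ to the similarity under an additive encoder. At such margins, accuracy tending to one forces $\mathrm{Sep}_{\gamma/4}\ge\frac12-o(1)$. With full support, it forces $\mathrm{Sep}_{\gamma/4}\to1$.

> **Conclusion 1:** Above the crowding rate, every model that retrieves accurately with margin $\gamma\gg1/n$ has a modality gap.

### 3.3. Consequence for the COR

As $N\to\infty$, the symmetric contrastive loss at temperature $\tau$, minus $2\log N$, converges to $\mathcal L_\infty=-\mathbb E[s_1+s_2]$, where

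$$s_1=\frac{x\cdot y}\tau-\log\int e^{x\cdot z/\tau}dp_y(z),\qquad s_2=\frac{x\cdot y}\tau-\log\int e^{z\cdot y/\tau}dp_x(z).$$

**Corollary 1.** *Let $P$ have full support and $J<I$. Consider models and temperatures with $\mathcal L_\infty\le-2nI+o(n)$ and $n^2\tau\to\infty$. Then $\mathrm{Sep}_s\to1$ for $s=(I-J)n\tau/16$.*

The proof is in Sec. B.1.4. There we also check that $-2nI$ is the minimum loss whenever $h\ge n|\mathcal U|+2$ and $\tau\le\tau_0/n$, for a constant $\tau_0(P)>0$. At $\tau=\tau_0/n$, every COR in such a dimension therefore has a gap of constant width, and so does every model within $o(n)$ of its loss.

## 4. When the Gap Can Be Closed

In this section, we show that crowding is the only obstruction besides the mutual information.

**Theorem 2.** *Fix $R>0$.*

*(A4) If $R>I$, then $\mathrm{Acc}_\gamma\to0$ uniformly over models and $\gamma>0$. If $R<I$, there are deterministic models with $\mathrm{Acc}_\gamma\to1$.*

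*(A5) If $R<\min\{I,J\}$, there are deterministic models with $\mathrm{Mix}_\gamma\to1$.*

*(A6) If $R<\min\{I,J\}$, there are randomized models with $p_x=p_y$ and $\mathrm{Mix}_\gamma\to1$.*

*In each construction, $h=O(n)$ and $\gamma>0$ depends only on $P$ and $R$.*

The proof is in Sec. B.2. Statement (A4) is the classical identification capacity (Willems et al., 2003), adapted to cosine similarity.

For (A5), convex duality gives two similarity scores. One rejects wrong items of the other modality, and the second rejects wrong items of the same modality. Each may be large where the other is small. We combine them through a PSD kernel that applies a sine across modalities and a hyperbolic sine within them. For (A6), each encoder also embeds a *decoy*, an independent random item of the other modality. Both encoders then see inputs with the same law.

Call $R$ *achievable* in a class of models if some sequence in that class has $\mathrm{Acc}_{\gamma_n}\to1$ with $n\gamma_n\to\infty$. The *capacity* of the class is the supremum of its achievable rates, or zero if there are none. Theorems 1 and 2 immediately give the main result.

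**Corollary 2** (Gap-Free Capacity). *The capacity of all models is $I$. Each of the following classes has capacity exactly $\min\{I,J\}$:*

- *gap-free models;*
- *models with $\limsup_n\mathrm{Sep}_{\gamma_n/4}<\frac12$, where $\frac12$ may be replaced by $1$ if $P$ has full support;*
- *models with $\mathrm{Mix}_{\gamma_n}\to1$, whether or not they are required to be deterministic.*

> **Conclusion 2:** At margins $\gamma\gg1/n$, closing the gap costs exactly $\max\{I-J,0\}$ nats of capacity per attribute.

## 5. How Information Bias Creates the Gap

In this section, we compare $J$ with $I$, starting with captions that omit most of the image.

### 5.1. Captions That Mention Few Attributes

**Definition 4** (Partial Captions). Each image attribute $u$ is uniform on $\{\pm1\}$. With probability $1-\alpha$ the caption omits it, and $v=0$. Otherwise $v=u$ with probability $(1+\lambda)/2$ and $v=-u$ with probability $(1-\lambda)/2$. Here $0<\alpha<1$ and $0<\lambda\le1$.

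This law has full support when $\lambda<1$. Its mutual information is $I=\alpha\varphi(\lambda)$, where

$$\varphi(t)=\frac{1+t}2\log(1+t)+\frac{1-t}2\log(1-t)=\sum_{r\ge1}\frac{t^{2r}}{2r(2r-1)}.$$

**Theorem 3.** *For partial captions, the following hold.*

*(A7) For fixed $\lambda$, as $\alpha\to0$,*

$$J=(1+o(1))\left(\tfrac29\right)^{1/3}(\alpha\lambda)^{4/3}\log^{2/3}(1/\alpha).$$

*(A8) For every $\alpha\le\frac14$, we have $J<I$ when $\lambda=1$ and when $\lambda$ is sufficiently close to $1$.*

The proof is in Sec. B.3. By (A7), gap-free models keep a vanishing fraction of the capacity as $\alpha\to0$. The cost is already large at $\alpha=0.1$ and $\lambda=1$, where the proof gives $J<0.047<0.68\,I$. On the exponential scale, closing the gap then reduces the largest searchable corpus from $N$ pairs to at most $N^{0.68}$.

### 5.2. A Gap Without Dimension Collapse

**Theorem 4.** *For partial captions and every $R<I$, there are models with $h=n$ and a constant $\gamma>0$ such that $\mathrm{Acc}_\gamma\to1$ and*

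*(A9) $\mathbb Ex=\mathbb Ey=0$ and $\mathbb E\,xx^\top=\mathbb E\,yy^\top=\mathrm{Id}/n$.*

The proof is in Sec. B.4. Both modalities span the whole space, so mean subtraction and projection onto the shared space leave these models unchanged. Theorem 1 nevertheless applies to them when $J<R<I$.

Now take unit vectors $c_x,c_y\in\mathbb R^2$ and replace $x,y$ by $(x,c_x)/\sqrt2$ and $(y,c_y)/\sqrt2$. This produces any desired $\Delta_\theta$. For $c_x\ne\pm c_y$, it also puts the modalities in two distinct hyperplanes. It halves the margin and changes no cross-modal ranking.

> **Conclusion 3:** For partial captions with $J<R<I$, accurate retrieval at a constant margin forces separation. It forces neither dimension collapse nor any particular center angle.

### 5.3. Other Data

It is tempting to attribute the gap to images having more entropy than texts. The next result shows that this is neither sufficient nor necessary.

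**Proposition 1.** *(A10) We have $J\ge I$ if $v$ is a function of $u$. The same holds if $\mathcal U=\mathcal V$ and $P(u,v)=w(u)w(v)e^{f(u)\cdot f(v)}$ for positive weights $w$ and vectors $f$.*

*(A11) Let $r$ be the largest correlation between a function of $u$ and a function of $v$. Then $J\le r\max\{H(P_U),H(P_V)\}$.*

The proof is in Sec. B.5. By (A10), a caption that always reports the same features of its image allows the gap to be closed at no cost in capacity, however much it omits.

For the other direction, let $(u,v)$ be a uniform incident point-line pair in a projective plane of order $q$. The two entropies are equal. The incidence matrix $A$ satisfies $AA^\top=q\,\mathrm{Id}+\mathbf 1\mathbf 1^\top$, so $r=\sqrt q/(q+1)$. Hence $I>\log q$, while $J\le q^{-1/2}\log(q^2+q+1)$. As $q$ grows, the capacity tends to infinity and the gap-free capacity tends to zero.

## 6. Conclusion

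For data with i.i.d. finite-valued attributes and margins much larger than $1/n$, retrieval has three regimes. Below $\min\{I,J\}$, randomized encoders can remove the modality gap completely. Between $J$ and $I$, accurate models exist and all of them have a gap. Above $I$, no accurate model exists. For sufficiently sparse partial captions, the middle regime covers almost all feasible rates, and no change of loss, dimension or architecture avoids it.

## A. More Discussions

### A.1. Related Work

**Origin of the gap.** Liang et al. (2022) trace the gap to initialization and contrastive training. Chowers et al. (2026) study low-loss solutions with a gap vector orthogonal to both modalities. Cai et al. (2026) find a term in the population loss that can sustain a gap. Mager et al. (2026) attribute it to the loss at low temperature and propose same-modality negatives. Bangachev et al. (2025) derive linear separation from a sign condition on the matched and unmatched similarities. Theorem 1 needs no loss, dynamics or sign condition.

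**Cost of closing the gap.** The closest impossibility result is due to Jiang et al. (2023). They show that exact pairwise alignment, $x=y$, can discard information needed for a prediction task. Equality of distributions is a much weaker requirement, and we determine its exact cost for retrieval. Li et al. (2025) formulate mixed-modality search and improve it by mean subtraction. Statement (A1) limits every fixed correction of this kind. The preprint arXiv:2612.33336 links the harm from narrowing the center angle to hubs.

**Techniques.** The sine and hyperbolic sine construction comes from Krivine's (1979) bound on the Grothendieck constant. Lemma 3 is a form of reverse hypercontractivity (Mossel et al., 2013), and we include a standard entropy proof. The optimality of the log density ratio as a contrastive score is due to van den Oord et al. (2018).

The crowding rate is at most Wyner's (1975) common information. Indeed, if $u$ and $v$ are independent given $w$, resampling each given $w$ yields dominating couplings with information at most that between $w$ and $(u,v)$.

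### A.2. Connections to Previous Hypotheses

**Information Bias.** Schrodi et al. (2025) give experimental evidence that omitting content from captions enlarges the gap. Definition 4 is modeled on this idea. Theorems 1 and 3 prove that, in this model and in the sense of Definition 2, such omission forces a gap.

**Dimension Collapse.** Yi et al. (2026, Sec. A.2) propose that information bias acts through dimension collapse. Theorem 4 shows that this intermediate step is not needed for separation. Their unconstrained optimum has no gap because it ranges over all joint laws of the embeddings. With a fixed noisy data law, the encoders cannot realize all of these.

### A.3. Limitations

The sharp threshold is asymptotic and assumes i.i.d. attributes, although the main inequality (Theorem S1) holds for every finite data law. Exact equality $p_x=p_y$ in (A6) uses random seeds, and we do not determine the gap-free capacity of deterministic encoders. Our results do not explain the size of the center offset in trained models.

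Some margin condition is necessary, since a lookup table achieves mixed-modality retrieval up to $I$ with an exponentially small margin (Remark 1). We leave open the margins between exponentially small and order $1/n$.

## B. Proofs

For a joint law $Q$, let $\ell_Q$ denote its density with respect to the product of its marginals.

### B.1. Details of Theorem 1

The proof uses Theorem S1 and Lemmas 1–3, which follow it. Given $M>1$ and a measure $\omega$ on the sphere of mass at most one, define the Borel function

$$a_\omega(z)=\min\big\{t\in[-1,1]:\ \omega\{z':z\cdot z'>t\}\le1/M\big\}.$$

The minimum exists by right-continuity.

We also use Strassen's (1965) theorem: $\mathrm{Sep}_s$ is the minimum of $\pi\{\|z-z'\|>s\}$ over all couplings $\pi$ of $p_x$ and $p_y$.

#### B.1.1. Proof of Theorem 1

We may assume $\gamma\le2$, since all claims are trivial otherwise.

**Step 1: Parameters.** Let $(Q_1,Q_2)$ attain $J$. By Lemma 1, their $n$-th powers dominate $P^{\otimes n}$. We apply Theorem S1 to these powers, with

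$$\eta=(R-J)/3,\qquad L=e^{n(J+\eta)},\qquad M=e^{n(J+2\eta)}.$$

Under $Q_i^{\otimes n}$, the variable $\log\ell_{Q_i^{\otimes n}}$ is a sum of $n$ bounded i.i.d. terms of mean at most $J$. By Hoeffding's inequality, the number $\varepsilon$ in Theorem S1 is at most $2e^{-c_0n}$ for some $c_0>0$. Also $(N-1)/M\ge e^{\eta n}/2\ge\eta n/2$. Therefore

$$e(\gamma):=2(2\varepsilon)^{\gamma/2}+2e^{-(N-1)/M}\le8e^{-c_0\gamma n/2}+2e^{-\eta n/2}.$$

With $c=\min\{c_0,\eta\}/4$, both $e(\gamma)$ and $e(\gamma/2)$ are at most $10e^{-c\gamma n}$.

**Step 2: Proof of (A1).** By Lemma 2, except with probability $2e^{-(N-1)/M}$,

$$\max_{j\ne1}x_1\cdot x_j\ge a_{p_x}(x_1),\qquad\max_{j\ne1}y_1\cdot y_j\ge a_{p_y}(y_1).$$

Theorem S1 with $w_1=w_2=1$ now shows that the inequality in (A1) fails with probability at most $e(\gamma)$.

**Step 3: Moving images onto nearby texts.** Put $\delta=1-\mathrm{Sep}_{\gamma/4}$, and let $\pi$ be an optimal coupling in Strassen's theorem. Define a new image encoder as follows. Compute $x$ and draw $z$ from $\pi(\cdot\mid x)$ with a fresh seed. Output $\tilde x=z$ if $\|x-z\|\le\gamma/4$, and $\tilde x=x$ otherwise.

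The measure $\omega(A)=\Pr(z\in A,\ \|x-z\|\le\gamma/4)$ has mass $\delta$ and satisfies $\omega\le p_{\tilde x}$ and $\omega\le p_y$. Every cross-modal similarity changes by at most $\gamma/4$. So a pair matched with margin $\gamma$ remains matched with margin $\gamma/2$.

**Step 4: Proof of (A2) and (A3).** By Lemma 2, except with probability $2e^{-(N-1)/M}$,

$$\max_{j\ne1}\tilde x_1\cdot y_j\ge a_\omega(\tilde x_1),\qquad\max_{j\ne1}\tilde x_j\cdot y_1\ge a_\omega(y_1).$$

In that case a successful match implies the event

$$E=\big\{\tilde x_1\cdot y_1\ge\tfrac12\big(a_\omega(\tilde x_1)+a_\omega(y_1)\big)+\gamma/2\big\}.$$

Set $w_1=d\omega/dp_{\tilde x}$ and $w_2=d\omega/dp_y$. Both take values in $[0,1]$ and have mean $\delta$. With $W=w_1(\tilde x_1)w_2(y_1)$, we have $\mathbb 1_E\le W\mathbb 1_E+1-W$. Theorem S1, applied to the new model, gives

$$\mathrm{Acc}_\gamma\le1-\mathbb EW+e(\gamma/2).$$

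Since $W\ge w_1(\tilde x_1)+w_2(y_1)-1$, we have $1-\mathbb EW\le2(1-\delta)$. This proves (A2).

The seeds are independent, so $\mathbb EW=\mathbb E[\phi(U_1)\psi(V_1)]$, where $\phi=\mathbb E[w_1(\tilde x_1)\mid U_1]$ and $\psi=\mathbb E[w_2(y_1)\mid V_1]$. If $P$ has full support, Lemma 3 gives $\mathbb EW\ge\delta^k$. This proves (A3). $\square$

#### B.1.2. Auxiliary Theorem

**Theorem S1.** *Let $(U,V)$ have any law $P$ on a finite set, and let $(Q_1,Q_2)$ dominate $P$. For $L>0$ and $M>1$, put*

$$\varepsilon=\max_{i=1,2}Q_i\{\ell_{Q_i}>L\}+L/M.$$

*Take any model and Borel functions $w_1,w_2:\mathbb S^{h-1}\to[0,1]$. Write $a_1=a_{w_1p_x}$ and $a_2=a_{w_2p_y}$. Then for every $\gamma>0$,*

$$\mathbb E\Big[w_1(x)w_2(y)\,\mathbb 1\big\{x\cdot y\ge\tfrac12(a_1(x)+a_2(y))+\gamma\big\}\Big]\le2(2\varepsilon)^{\gamma/2}.\tag{3}$$

*Proof.* We may assume $2\varepsilon<1$. Define $\beta>0$ by $e^{2\beta}=1/(2\varepsilon)$. The Hilbert-space feature map $\Phi(z)=\bigoplus_{r\ge0}\sqrt{\beta^r/r!}\,z^{\otimes r}$ satisfies $\Phi(z)\cdot\Phi(z')=e^{\beta z\cdot z'}$. Put

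$$f(u)=\mathbb E\big[w_1(x)e^{-\beta a_1(x)/2}\Phi(x)\mid U=u\big],\qquad g(v)=\mathbb E\big[w_2(y)e^{-\beta a_2(y)/2}\Phi(y)\mid V=v\big].$$

Then

$$P[f,g]=\mathbb E\Big[w_1(x)w_2(y)\,e^{\beta\left(x\cdot y-\frac12a_1(x)-\frac12a_2(y)\right)}\Big],$$

which is at least $e^{\beta\gamma}$ times the left side of (3).

Draw $(U,U')\sim Q_1$ and encode both images with independent seeds, obtaining $x$ and $x'$. Then

$$Q_1[f,f]=\mathbb E\Big[w_1(x)w_1(x')\,e^{\beta\left(x\cdot x'-\frac12a_1(x)-\frac12a_1(x')\right)}\Big].$$

The exponential is always at most $e^{2\beta}$. It is at most one unless $x\cdot x'>a_1(x)$ or $x\cdot x'>a_1(x')$.

The law of $(U,x,U',x')$ has density $\ell_{Q_1}(U,U')$ with respect to two independent copies of $(U,x)$. Splitting according to whether this density exceeds $L$, and using the definition of $a_1$, gives

$$\mathbb E\big[w_1(x')\,\mathbb 1\{x\cdot x'>a_1(x)\}\big]\le Q_1\{\ell_{Q_1}>L\}+L/M\le\varepsilon.$$

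The same holds with $x$ and $x'$ exchanged. Hence $Q_1[f,f]\le1+2\varepsilon e^{2\beta}=2$, and likewise $Q_2[g,g]\le2$. Domination gives $P[f,g]\le2$. Since $e^{-\beta\gamma}=(2\varepsilon)^{\gamma/2}$, this proves (3). $\square$

#### B.1.3. Technical Lemmas

**Lemma 1.** *If $(Q_1,Q_2)$ dominate $P$, then $(Q_1^{\otimes n},Q_2^{\otimes n})$ dominate $P^{\otimes n}$.*

*Proof.* The $n$-th Kronecker power of the PSD matrix $\begin{pmatrix}Q_1&P\\P^\top&Q_2\end{pmatrix}$ is PSD and is indexed by $(\mathcal U\sqcup\mathcal V)^n$. Its principal submatrix on $\mathcal U^n\sqcup\mathcal V^n$ is the block matrix of the powers. $\square$

**Lemma 2.** *Let $z_2,\dots,z_N$ be i.i.d. with a law $p\ge\omega$, and independent of $z$. Then*

$$\Pr\big(\max_jz\cdot z_j<a_\omega(z)\big)\le e^{-(N-1)/M}.$$

*Proof.* Condition on $z$. If $a_\omega(z)=-1$, the event is empty. Otherwise $\omega\{z':z\cdot z'>t\}>1/M$ for every $t\in[-1,a_\omega(z))$. Letting $t\uparrow a_\omega(z)$ gives $p\{z':z\cdot z'\ge a_\omega(z)\}\ge1/M$. So the probability is at most $(1-1/M)^{N-1}$. $\square$

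**Lemma 3.** *Let $p_*=\min P>0$ and $k=2+4/p_*^3$. If $\phi(U)$ and $\psi(V)$ take values in $[0,1]$ and have mean $\delta$, then $\mathbb E[\phi(U)\psi(V)]\ge\delta^k$ for every $n$.*

*Proof.* **Step 1.** Let $a$ and $b$ be laws on $\mathcal U$ and $\mathcal V$, and put $d=D(a\|P_U)+D(b\|P_V)$. We claim that they have a coupling $S$ with $D(S\|P)\le2d/p_*^3$.

Let $\xi=a\otimes b-P_U\otimes P_V$. Pinsker's inequality gives $\|\xi\|_1^2\le2d$. If $\|\xi\|_1\le p_*$, take $S=P+\xi$, for which $D(S\|P)\le\sum\xi^2/P\le2d/p_*$. Otherwise $2d>p_*^2$, and $S=a\otimes b$ has $D(S\|P)\le\log(1/p_*)\le1/p_*\le2d/p_*^3$.

**Step 2.** Assume $\delta>0$, and define the laws $A=\phi P_U^{\otimes n}/\delta$ and $B=\psi P_V^{\otimes n}/\delta$. Each has relative entropy at most $\log(1/\delta)$ from its reference law. Couple them one coordinate at a time, applying Step 1 to the conditional laws of the next coordinates given their own pasts. By the chain rule, the resulting coupling $\Gamma$ satisfies $D(\Gamma\|P^{\otimes n})\le4p_*^{-3}\log(1/\delta)$.

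We have $\mathbb E_A\log\phi=D(A\|P_U^{\otimes n})+\log\delta\ge\log\delta$, and likewise for $\psi$. Jensen's inequality gives

$$\log\mathbb E[\phi\psi]\ge\mathbb E_\Gamma\log(\phi\psi)-D(\Gamma\|P^{\otimes n})\ge k\log\delta.\qquad\square$$

#### B.1.4. Proof of Corollary 1

Let $\imath=\log\ell_{P^{\otimes n}}(U,V)$. For $i=1,2$, the variable $e^{s_i}$ has mean one when $U$ and $V$ are drawn independently. By full support, $\mathbb Ee^{s_i-\imath}=1$ under the true law. Hence $\mathbb E(\imath-s_i)\ge0$ and $\mathbb E(s_i-\imath)_+\le1$.

The first inequality shows that $\mathcal L_\infty\ge-2nI$ for every model. Under the hypothesis, the two together give $\mathbb E|\imath-s_i|=o(n)$. So $s_i/n\to I$ in probability.

Put $\eta=(I-J)/4$, $R=J+\eta$ and $\gamma=\eta n\tau$. Condition on the first pair. By Markov's inequality and a union bound, it fails to be matched with margin $\gamma$ with probability at most

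$$(N-1)\,e^{\gamma/\tau}\,(e^{-s_1}+e^{-s_2}).$$

This is at most $2e^{-\eta n}$ when $s_1,s_2\ge n(I-\eta)$. Thus $\mathrm{Acc}_\gamma\to1$. Since $\gamma n\to\infty$, (A3) gives $\mathrm{Sep}_{\gamma/4}\to1$, as claimed.

To see that $-2nI$ is attained, factor $\log\ell_P(u,v)=f(u)\cdot g(v)$ in $\mathbb R^{|\mathcal U|}$, and let $1/\tau_0$ bound all squared norms. Concatenate the vectors $\sqrt\tau f(u)$ over the attributes of the image, and the vectors $\sqrt\tau g(v)$ over those of the text. For $\tau\le\tau_0/n$, pad to unit length using a different extra coordinate for each modality. Then $s_1=s_2=x\cdot y/\tau=\imath$. $\square$

### B.2. Details of Theorem 2

The proof uses Lemmas 4 and 5, which follow it.

#### B.2.1. Proof of Theorem 2

**Step 1: Rates above $I$.** If $U_1$ were independent of $V_1$, then by exchangeability $x_1\cdot y_1$ would be the strict maximum of the $x_1\cdot y_j$ with probability at most $1/N$. Changing measure gives

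$$\mathrm{Acc}_\gamma\le P^{\otimes n}\{\ell_{P^{\otimes n}}>L\}+L/N.$$

For $R>I$ and $L=e^{n(I+R)/2}$, both terms tend to zero.

**Step 2: Two scores.** Now fix $R<R'<\min\{I,J\}$. Let $\mathcal Z=\mathcal U^n\sqcup\mathcal V^n$, and write $z^t$ for the $t$-th attribute of $z\in\mathcal Z$. Take the vectors and the number $q<1$ from Lemma 4. For $i=1,2$, let $F_i$ equal $f_i$ on $\mathcal U$ and $g_i$ on $\mathcal V$, and put

$$K_i(z,z')=\frac1n\sum_{t=1}^nF_i(z^t)\cdot F_i(z'^t).$$

These are PSD kernels on $\mathcal Z$, bounded in absolute value by a constant $B\ge1$. On a true pair, both tend to one in probability.

Call $z$ *typical* if its empirical law is within $n^{-1/3}$ in $\ell_1$ of its modality's marginal. Let $\chi(z)$ be the indicator of this. Call $z,z'$ *unrelated* if their joint empirical law has relative entropy at most $R'$ from the product of their modalities' marginals. By the method of types (Cover and Thomas, 2006, Ch. 11), two independent random items are unrelated except with probability

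$$(n+1)^{O(1)}e^{-nR'}=o(1/N).\tag{4}$$

Fix $\bar q\in(q,1)$. For large $n$, all typical unrelated $z,z'$ have the following properties.

- (B1) If their modalities differ, then $|K_1(z,z')|\le\bar q$.
- (B2) If their modalities agree, then $|K_2(z,z')|\le\bar q$.
- (B3) $z\ne z'$.

To see this, suppose there were counterexamples for infinitely many $n$. A subsequence of their joint empirical laws would converge to a coupling with the correct marginals and information at most $R'$. For (B1) and (B2), this contradicts Lemma 4. For (B3), the limit is an identity coupling, whose information is at least $\min\{H(P_U),H(P_V)\}\ge I>R'$.

**Step 3: Combining the scores.** Choose an integer $m$ with $\bar q^{\,m}\le0.05$. Then choose an integer $l\ge1$ with $B^m\sinh(\frac\pi2\bar q^{\,l})\le0.05$. Let $\sigma=1$ on images and $\sigma=-1$ on texts. Define

$$\Psi(z,z')=\chi(z)\chi(z')\,K_1(z,z')^m\sum_{r\ge0}\frac{\sigma(z)^r\sigma(z')^r}{(2r+1)!}\Big(\frac\pi2K_2(z,z')^l\Big)^{2r+1}.$$

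By the Schur product theorem, $\Psi$ is PSD. Its diagonal is at most the constant $\Lambda=B^m\sinh(\frac\pi2B^l)$.

The series equals $\sin(\frac\pi2K_2^l)$ across modalities and $\sinh(\frac\pi2K_2^l)$ within a modality. Across modalities we use (B1) and $|\sin|\le1$. Within a modality we use (B2) and $|K_1|\le B$. If either item is atypical, then $\Psi=0$. In every case,

$$|\Psi(z,z')|\le0.05\quad\text{for all unrelated }z,z'.\tag{5}$$

On a true pair, $\Psi\to1$ in probability.

**Step 4: Proof of (A5).** Apply Lemma 5 to $\Psi$ and encode each item by its unit vector. By (4), with probability tending to one:

- $U_1$ and $V_1$ are typical, and $\Psi(U_1,V_1)\ge0.95$;
- both are unrelated to every $U_j$ and $V_j$ with $j\ne1$.

By (B3), the compared items are then distinct. So $\Lambda\,x_1\cdot y_1\ge0.94$, while by (5) every competing similarity is at most $0.06/\Lambda$. This proves (A5) with $\gamma=0.88/\Lambda$ and $h=O(n)$.

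**Step 5: Proof of (A6).** Let $\psi(z)$, $z\in\mathcal Z$, be vectors with Gram matrix $\Psi$. Apply Lemma 5 to the Gram matrix of the vectors $\psi(u)+\psi(v)$, indexed by $(u,v)\in\mathcal U^n\times\mathcal V^n$. Its diagonal is at most $4\Lambda$. Call the resulting unit vectors $e(u,v)$.

Using their seeds, the encoders draw independent decoys $V_j^\circ\sim P_V^{\otimes n}$ and $U_j^\circ\sim P_U^{\otimes n}$. They output

$$x_j=e(U_j,V_j^\circ),\qquad y_j=e(U_j^\circ,V_j).$$

Both arguments have law $P_U^{\otimes n}\otimes P_V^{\otimes n}$, so $p_x=p_y$.

Among the $4N$ items, consider the pairs in which at least one item has index $1$. All are independent except $(U_1,V_1)$. By (4), with probability tending to one all the independent pairs are unrelated and $\Psi(U_1,V_1)\ge0.95$. In particular $U_1$ and $V_1$ are typical, so the compared arguments of $e$ are distinct by (B3).

Up to an error of $0.01$, each similarity times $4\Lambda$ is a sum of four values of $\Psi$. By (5), it is at least $0.95-0.15-0.01=0.79$ for the true pair, and at most $0.21$ for every competitor. This proves (A6) with $\gamma=0.58/(4\Lambda)$ and $h=O(n)$.

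**Step 6: Rates below $I$.** For $R<R'<I$, the kernel $K_1$ and properties (B1) and (B3) remain available. Repeat Step 4 with the PSD kernel $\Psi_1(z,z')=\chi(z)\chi(z')K_1(z,z')^m$, whose diagonal is at most $B^m$, and consider only cross-modal competitors. This completes (A4). $\square$

**Remark 1.** For $R<I$, put $\epsilon=B^{-m}/|\mathcal Z|$. Take the kernel that equals $1$ on the diagonal, $\epsilon\Psi_1$ across modalities, and $0$ elsewhere. It is diagonally dominant, so it is the Gram matrix of unit vectors. These give $\mathrm{Mix}_{0.9\epsilon}\to1$. Hence the margin condition in Corollary 2 cannot simply be dropped.

#### B.2.2. Technical Lemmas

**Lemma 4.** *Let $R'>0$. There are $q\in(0,1)$ and finite-dimensional vector functions as follows.*

*(C1) If $R'<I$, there are $f_1,g_1$ with $P[f_1,g_1]=1$ and $0\le S[f_1,g_1]\le q$ for every coupling $S$ of $P_U$ and $P_V$ with $I(S)\le R'$.*

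*(C2) If $R'<J$, there are $f_2,g_2$ with $P[f_2,g_2]=1$ and $Q_1[f_2,f_2],\,Q_2[g_2,g_2]\in[0,q]$ for all self-couplings $Q_1$ of $P_U$ and $Q_2$ of $P_V$ with information at most $R'$.*

*Proof.* For (C1), the admissible couplings $S$ form a compact convex set that does not contain $P$. So some matrix $W$ satisfies $\max_S\langle W,S\rangle<\langle W,P\rangle$. Add a constant to make its entries positive, and scale so that $\langle W,P\rangle=1$. Then factor $W(u,v)=f_1(u)\cdot g_1(v)$.

For (C2), consider the matrices $\begin{pmatrix}Q_1&-P\\-P^\top&Q_2\end{pmatrix}$, where $Q_1,Q_2$ are symmetric self-couplings with information at most $R'$. They form a compact convex set, which is disjoint from the PSD cone because $R'<J$. This cone is closed and self-dual, so some PSD matrix has negative inner product with all of them. Write it as the Gram matrix of vectors $f(u)$ and $g(v)$. Then

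$$q_1+q_2<2t,\qquad\text{where}\quad q_1=\max Q_1[f,f],\quad q_2=\max Q_2[g,g],\quad t=P[f,g].$$

The maxima are unchanged if nonsymmetric self-couplings are allowed, because symmetrizing preserves $Q[f,f]$ and does not increase $I(Q)$.

The product couplings show that $q_1,q_2\ge0$. Hence $t>0$ and $q_1q_2<t^2$. Replacing $(f,g)$ by $(bf,g/b)$ for a suitable $b>0$ therefore gives $q_1<t$ and $q_2<t$. Append the same large constant coordinate to all the vectors. This adds the same amount to $q_1$, $q_2$ and $t$, and makes all inner products nonnegative. Finally, scale so that $t=1$. $\square$

**Lemma 5.** *Let $\Psi$ be a PSD kernel on a finite set $\mathcal W$ with $|\mathcal W|\ge2$, whose diagonal is at most $\Lambda$, where $\Lambda\ge1$. There are unit vectors $e(w)$ in dimension $O(\Lambda^2\log|\mathcal W|)$ with $|\Lambda\,e(w)\cdot e(w')-\Psi(w,w')|\le0.01$ for all $w\ne w'$.*

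*Proof.* Raise the diagonal of $\Psi/\Lambda$ to one. The result is the Gram matrix of unit vectors. By the Johnson–Lindenstrauss (1984) lemma, a linear map into dimension $O(\epsilon^{-2}\log|\mathcal W|)$ changes all their inner products and squared norms by at most $\epsilon$. After normalization, the error is at most $2\epsilon/(1-\epsilon)\le4\epsilon$. Take $\epsilon=1/(400\Lambda)$. $\square$

### B.3. Details of Theorem 3

**Step 1: Dominating couplings.** Let $0\le\rho\le1$ and $\alpha\le\theta\le1$. Put $Q_1(u,u')=(1+\rho uu')/4$. Define $Q_2$ by

$$Q_2(1,1)=Q_2(-1,-1)=\frac{\alpha\theta}2,\qquad Q_2(\pm1,0)=Q_2(0,\pm1)=\frac{\alpha(1-\theta)}2,\qquad Q_2(0,0)=1-2\alpha+\alpha\theta,$$

with no mass on opposite signs. Write arbitrary scalar functions as $f=f_0+f_1u$ and $g=g_0+g_1v+g_2(v^2-\alpha)$. Then

$$Q_1[f,f]+Q_2[g,g]-2P[f,g]=(f_0-g_0)^2+\rho f_1^2+\alpha\theta g_1^2-2\alpha\lambda f_1g_1+\alpha(\theta-\alpha)g_2^2.$$

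So the couplings dominate $P$ whenever $\rho\theta\ge\alpha\lambda^2$. We have $I(Q_1)=\varphi(\rho)$ and

$$I(Q_2)=\alpha\theta\log\frac{2\theta}\alpha+2\alpha(1-\theta)\log\frac{1-\theta}{1-\alpha}+(1-2\alpha+\alpha\theta)\log\Big(1+\frac{\alpha(\theta-\alpha)}{(1-\alpha)^2}\Big).\tag{6}$$

The second term is nonpositive. The third is at most $\alpha(\theta-\alpha)/(1-\alpha)\le\alpha\theta$. Hence $I(Q_2)\le\alpha\theta\log(2e\theta/\alpha)$.

**Step 2: Upper bound in (A7).** Put

$$\rho_*=\Big(\tfrac43\alpha^2\lambda^2\log\tfrac1\alpha\Big)^{1/3},\qquad\theta_*=\alpha\lambda^2/\rho_*.$$

These values are admissible for small $\alpha$. Since $\log(\theta_*/\alpha)\sim\frac23\log(1/\alpha)$, we have

$$\varphi(\rho_*)\sim\rho_*^2/2\sim\alpha\theta_*\log(\theta_*/\alpha).\tag{7}$$

Step 1 gives $J\le(1+o(1))\rho_*^2/2$, which is the expression in (A7).

**Step 3: Lower bound in (A7).** Let $(Q_1,Q_2)$ be any dominating pair. Define $\rho=\mathbb E_{Q_1}[uu']$ and $\alpha\theta=\mathbb E_{Q_2}[vv']$. Testing (1) on linear functions gives $\rho,\theta\ge0$ and $\rho\theta\ge\alpha\lambda^2$. Therefore $\rho\ge\rho_*$ or $\theta\ge\theta_*$.

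In the first case, $I(Q_1)=\varphi(\rho)\ge\varphi(\rho_*)$. In the second, apply the variational formula for relative entropy to the function $tvv'$, with $t=\log(\theta_*/\alpha)>0$. It gives

$$I(Q_2)\ge t\alpha\theta_*-\log\big(1+\alpha^2(\cosh t-1)\big)\ge\alpha\theta_*\log(\theta_*/\alpha)-\alpha\theta_*.$$

By (7), both bounds equal $(1+o(1))\rho_*^2/2$.

**Step 4: Proof of (A8).** Take $\rho=\theta=s=\sqrt\alpha\le\frac12$. These couplings dominate for every $\lambda$. The series for $\varphi$ gives $I(Q_1)<s^2\varphi(1)=\alpha\log2$. By (6) and the bound on its third term,

$$\frac{I(Q_2)}\alpha\le s\log\frac2s-2(1-s)\log(1+s)+\frac s{1+s}<s\log\frac2s\le\log2.$$

Here we used $2(1-s)\ge1$, the inequality $\log(1+s)>s/(1+s)$, and the monotonicity of $s\log(2/s)$ on $(0,\frac12]$. So $J$ has an upper bound below $\alpha\log2$ that does not depend on $\lambda$. Since $I=\alpha\varphi(\lambda)$ is continuous in $\lambda$ and equals $\alpha\log2$ at $\lambda=1$, (A8) follows.

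For the numerical example $\alpha=0.1$, take $\rho=0.3$ and $\theta=1/3$. Then $I(Q_1)<0.046$, and (6) gives $I(Q_2)<0.047$. $\square$

### B.4. Details of Theorem 4

Let $x=U/\sqrt n$, and let $k=\|V\|^2$ be the number of mentioned attributes. If $k>0$ and $|k/n-\alpha|\le n^{-1/3}$, put $y=V/\sqrt k$. Otherwise let $y$ be a uniformly random signed basis vector. Both laws are invariant under permutations and sign changes of the coordinates, which gives (A9).

For a true pair, $x\cdot y\to\lambda\sqrt\alpha$ in probability. Choose $0<\lambda'<\lambda$ with $\alpha\varphi(\lambda')>R$. For an image $U'$ independent of $V$, the Chernoff bound gives

$$\Pr(U'\cdot V\ge\lambda'k\mid V)\le e^{-k\varphi(\lambda')}.$$

For $k$ in the stated range, this is $o(1/N)$. For other $k$, the similarity of $y$ to every image is at most $1/\sqrt n$. By a union bound, all $2(N-1)$ competing similarities are at most $\lambda'\sqrt\alpha+o(1)$ with probability tending to one. Take $\gamma=(\lambda-\lambda')\sqrt\alpha/2$. $\square$

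### B.5. Details of Proposition 1

Let $(Q_1,Q_2)$ dominate $P$. Suppose first that $v=\pi(u)$. Take orthonormal vectors $g(v)$ and put $f=g\circ\pi$. Then $P[f,g]=1$ and $Q_1[f,f]\le1$, so (1) forces $Q_2[g,g]=1$. Thus $Q_2$ is the identity coupling, and $I(Q_2)=H(P_V)=I$.

In the second case of (A10), $P_U=P_V$, and every self-coupling $Q$ satisfies

$$0\le D(Q\|P)=I(Q)-I-Q[f,f]+P[f,f].$$

By (1) with $g=f$, some $Q_i$ has $Q_i[f,f]\ge P[f,f]$. Hence $I(Q_i)\ge I$.

For (A11), let each $Q_i$ be the identity coupling with weight $r$ plus the product coupling with weight $1-r$. Then

$$Q_1[f,f]+Q_2[g,g]=(\mathbb Ef)^2+(\mathbb Eg)^2+r(\operatorname{Var}f+\operatorname{Var}g)\ge2P[f,g].$$

By convexity, $I(Q_1)\le rH(P_U)$ and $I(Q_2)\le rH(P_V)$. $\square$
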